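\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Stability and Size-Free Congestion Bounds for Curbside Parking Networks with General Light-Tailed Parking Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dowling, Fiez, Ratliff and Zhang model curbside parking as a directed network of loss queues in which rejected drivers move on to a neighboring queue. They analyze it through a single node approximation. We analyze the network itself, with Poisson demand, Markov routing, independent drive times of finite mean, and any common parking time law with an exponential moment. Under two mild conditions on the routing, the network is stable exactly when its flow equations can be met with spare capacity. If a flow $z$ leaves a fraction $v$ of every block free, the true rejection rate at each block $j$ is at most $z_j+CGv^{-3}\log^4(2G/v)$. Here $G$ bounds the mean number of visits that a search makes to one block during a mean parking time. The constant $C$ depends only on the parking time law, the largest block and the imbalance of the routing, and not on the size of the network. If the parking time has an exponentially bounded density, $v^{-3}$ improves to $v^{-1}$, which is the optimal power. For such laws, if drivers never give up and demand can be set freely, the least vacancy compatible with a congestion cap $X$ is $1/X$, up to a factor $O(G\log^4X)$.
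\end{abstract}

\section{INTRODUCTION}

A driver who finds a block-face full drives on to the next one. Scarce parking at one place thus becomes traffic, and then demand, somewhere else. Dowling, Fiez, Ratliff and Zhang~\cite{DFRZ} describe this by a network of queues that interact through rejections. They use it to ask how full a city can keep its curbs if the traffic of searching drivers must stay below a given level.

Their answer rests on a \emph{single node view}, in which each block is an Erlang loss queue with Poisson input. In the actual network a block passes cars on only while it is full, so rejections come in bursts. With general parking times, cars that park together may also leave together, and one burst can cause another. The stability condition in~\cite{DFRZ} is a condition for the single node equation to have a solution. It leaves a basic question open: \emph{does spare capacity keep congestion bounded in the actual network, however large the network is, and how much spare capacity is needed?}

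We answer this for Poisson demand and a light-tailed parking time law common to all blocks, under the routing conditions of Section~\ref{sec:model}. Fixed drive times and fixed parking times are allowed.
\begin{enumerate}
\item \emph{Stability}: the network is stable if and only if its flow equations can be met with spare capacity.
\item \emph{Congestion}: we bound the true rejection rate at every block. The bound is polynomial in the inverse of the spare capacity and linear in the number of times a search revisits a block. It does not involve the number of blocks. For parking times with an exponentially bounded density, it has the power that the single node view predicts.
\item \emph{Control}: for those laws, when drivers never give up, we determine the least vacancy compatible with a congestion cap, up to logarithms and the revisit factor.
\end{enumerate}

Section~\ref{sec:mot} gives motivation and related work, and Section~\ref{sec:model} defines the model. The main theorem is in Section~\ref{sec:results}. Section~\ref{sec:opt} treats the planner's problem, Section~\ref{sec:app} gives examples, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendix.

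\section{Motivation}\label{sec:mot}

\subsection{Parking Times and Street Layouts}

Paid parking times cluster at the posted limit~\cite{DFRZ2}, so they are far from exponential. One-way streets and turning rules make the search irreversible. Drive times vary little, so they do little to smooth out bursts. Each feature removes a standard tool. For example, with fixed parking times an extra car can make a block \emph{emptier} later on, and the usual monotone coupling fails. Nor can stability be taken for granted, since other queueing networks are unstable at loads below capacity~\cite{RS}.

\subsection{Related Work}

The single node view is an Erlang fixed point approximation~\cite{Kelly}. It is compared with simulation and data in~\cite{DFRZ2}, and a related mean-field theory is developed in~\cite{DCN}. Arnott and Williams~\cite{AW} found by simulation on a circular road that treating spaces as independent underestimates search. For a fully symmetric overflow system, the fixed point is proved to underestimate blocking in~\cite{Wong}. Stability results and size-free moment bounds are known for Markovian networks whose customers queue at the nodes~\cite{ST,SS}.

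The closest rigorous work concerns two special settings. The first is parking on a lattice without departures~\cite{DGJLS}. Bou-Rabee and Panagiotis~\cite{BP} find its critical exponents by writing the process as a divisible sandpile plus a martingale term. Our Lemma~\ref{lem:int} serves a similar purpose.

The second is linear probing, which is parking on a single one-way street. For tables that are rebuilt periodically, Bender, Kuszmaul and Kuszmaul~\cite{BKK} express the cost through monotone paths in space and time, and bound it by cutting the region under a path into rectangles. Braverman and Kuszmaul~\cite{BK} obtain the sharp order $v^{-1}\log^{3/2}(1/v)$ at vacancy $v$. The geometry is that of up-right matching~\cite{LS}. Our Lemmas~\ref{lem:path} and~\ref{lem:noise} adapt the paths and rectangles of~\cite{BKK} to a random walk on an arbitrary network. Tables that are never rebuilt were simulated by Sanders~\cite{Sanders}, and the boundedness of their cost is listed as open in~\cite{FKK}. The new ingredient that lets us treat general parking times over an infinite horizon is the choice of weights along the path, in Appendices~\ref{app:b} and~\ref{app:c}.

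\section{Queueing Model}\label{sec:model}

\subsection{Model Setup}

There are $n$ blocks. Block $j$ has $k_j$ spaces, with $1\le k_j\le k$, and new cars arrive there as a Poisson process of rate $\la_j$. A car that finds a free space parks for a time $S>0$ and then leaves. A car that finds block $i$ full is \emph{rejected}. It drives to block $j$ with probability $P_{ij}$, and gives up with probability $1-\sum_jP_{ij}$, which may be zero. The drive takes a time $\tau_{ij}\ge0$, whose law depends on the edge and has finite mean. All these random quantities are independent. The network starts empty at time $0$. Vectors are rows.

We make three assumptions throughout.
\begin{enumerate}[label=(A\arabic*)]
\item The law of $S$ is the same at every block, and $\E e^{cS}<\infty$ for some $c>0$. The time unit is chosen so that $\E S=1$. We write $\bar F(s)=\PP(S>s)$.
\item There are weights $\pi_j\ge1$ with $\pi P\le\pi$. We call $\Pi=\max_j\pi_j$ the \emph{imbalance}.
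\item The \emph{revisit number} $G$ is finite. This is the maximum over $j$ of the expected number of visits to $j$ during $[0,1]$ by a car that starts at $j$ and never parks. The initial visit counts, so $G\ge1$.
\end{enumerate}
Any law subject to a time limit has an exponential moment. By the Perron--Frobenius theorem, (A2) holds on every strongly connected graph, and $\Pi=1$ is possible when the column sums of $P$ are at most one. Assumption (A3) only excludes driving forever in zero time.

Our sharper bound also assumes the following.
\begin{enumerate}[label=(D)]
\item $S$ has a density $f$ with $f(s)\le C_0e^{-s/C_0}$ for some $C_0$.
\end{enumerate}
This covers all phase-type laws and all bounded densities of bounded support. The letter $C$ denotes constants that depend \emph{only on $k$, $\Pi$ and the law of $S$}.

The process regenerates whenever no car is parked or driving. We call it \emph{stable} if the duration of a regeneration cycle and the number of rejections in it have finite means. Zero demand counts as stable. Each cycle contains an exponential idle period, so a stable network converges to a steady state~\cite[Ch.~VI]{Asm}. The steady state rejection rates $x_j$ and occupancies $u_j$ satisfy, by Little's law,
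\begin{equation}\label{eq:flow}
\la_j+(xP)_j-x_j=k_ju_j .
\end{equation}
The average occupancy is $\bar u=\sum_jk_ju_j/\sum_jk_j$.

\subsection{Queues Interacting Via Rejections}

Let $N_j(t)$ be the number of cars parked at $j$, and let $V_j(t)=k_j-N_j(t)$. Rejections do not form a Poisson process. However, an observer who sees only the parked cars can compute their intensity exactly. Define
\begin{equation}\label{eq:y}
y_j(t)=\sum_{m\ge0}\ \sum_{i_0,\dots,i_m=j}\la_{i_0}P_{i_0i_1}\cdots P_{i_{m-1}i_m}\,
\bE\Big[\ind\{t_0\ge0\}\prod_{l<m}\ind\{V_{i_l}(t_l-)=0\}\Big].
\end{equation}
Here $t_m=t$ and $t_l=t_{l+1}-\tau_{i_li_{l+1}}$, and $\bE$ averages over fresh drive times only. Put
\[
p_j(t)=y_j(t)\ind\{V_j(t-)>0\},\qquad \rho_j(t)=y_j(t)\ind\{V_j(t-)=0\}.
\]
Then $y_j(t)\le G(1+t)\sum_i\la_i$ for $t\ge0$. Splitting off the last drive in~\eqref{eq:y} gives
\begin{equation}\label{eq:cons}
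p_j(t)+\rho_j(t)=\la_j\ind\{t\ge0\}+\sum_iP_{ij}\,\bE\,\rho_i(t-\tau_{ij}).
\end{equation}

\begin{lemma}\label{lem:int}
Consider the filtration that reveals the block and the duration of each stay at the moment it begins. In this filtration cars park at $j$ with intensity $p_j$, and the durations are independent marks with the law of $S$. The expected number of rejections at $j$ in a time interval $I$ is $\E\int_I\rho_j$.
\end{lemma}

The proof is in Appendix~\ref{app:int}. The point is that~\eqref{eq:cons} holds pathwise and contains no noise from the drivers' routing choices.

\subsection{The Single Node View}

Let $\Phi_j(y)=y\,(y^{k_j}/k_j!)/\sum_{l\le k_j}y^l/l!$ be the rejection rate of an Erlang queue with input rate $y$. Both $\Phi_j(y)$ and $y-\Phi_j(y)$ increase with $y$, and $y-\Phi_j(y)<k_j$. The single node equations are
\begin{equation}\label{eq:efp}
x^\circ_j=\Phi_j\big(\la_j+(x^\circ P)_j\big).
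\end{equation}
We write $x^\circ(\la)$ for their least nonnegative solution, when there is one. The \emph{occupancy estimate} of~\cite{DFRZ} is $\Phi_j(y)$, where $y$ solves $y-\Phi_j(y)=k_ju_j$.

\section{Network of Queues}\label{sec:results}

\subsection{Uniform Network}

In a uniform network every block has $k$ spaces, demand $\la$, and $d$ edges in and out. A rejected driver picks an outgoing edge uniformly and never gives up. Put $v=1-\la/k$. By~\cite[Lemma 1]{DFRZ}, the single node equation is solvable when $v>0$. Its solution is asymptotic to $1/v$ as $v\to0$.

\begin{theorem}\label{thm:unif}
A uniform network satisfying (A1) and (A3) is stable if and only if $\la<k$. In that case $x_j\le CGv^{-3}\log^4(2G/v)$ for every $j$. Under (D),
\[
\frac{1}{24kv}-1\ \le\ \max_jx_j\ \le\ \frac{CG}{v}\log^4\frac{2G}{v}.
\]
Here $C$ depends only on $k$ and the law of $S$.
\end{theorem}

This is the case $z=0$, $\Pi=1$ of Theorem~\ref{thm:main} and Proposition~\ref{prop:low} below.

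\subsection{Non-uniform Network}

We say that the demand has \emph{slack $v\in(0,1)$ with flow $z\in[0,\infty)^n$} if
\begin{equation}\label{eq:slack}
\la_j+(zP)_j-z_j\le(1-v)k_j\qquad\text{for all }j .
\end{equation}
In words, a fraction $v$ of every block would stay free if each block $j$ passed on a steady flow $z_j$. Demand may exceed capacity at individual blocks.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3).
\begin{enumerate}[label=(\alph*)]
\item The network is stable if and only if the demand has slack $v$ for some $v>0$. On a strongly connected graph where no driver gives up, this means $\sum_j\la_j<\sum_jk_j$.
\item If the demand has slack $v$ with flow $z$, then at every block
\[
x_j\le z_j+\frac{CG}{v^3}\log^4\frac{2G}{v}.
\]
\item If (D) also holds, then at every block
\[
x_j\le z_j+\frac{CG}{v}\log^4\frac{2G}{v}.
\]
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:path}--\ref{app:c}. We trace the traffic at $j$ upstream along a random walk, and at each block we move back in time until that block was last full. No traffic crosses the resulting path. The traffic at $j$ is therefore the demand before the path, minus the cars that parked before it. We weight this balance so that a full block certifies that enough cars have parked, whatever their ages. Each step then gains an amount proportional to $v$, and a chaining argument shows that these gains outweigh the noise.

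Two lower bounds complement the theorem. They are proved in Appendix~\ref{app:low}.

\begin{prop}\label{prop:low}
If the network is stable and $x_j\le X$ for all $j$, where $X\ge1$, then $1-\bar u\ge1/(24k\Pi X)$.
\end{prop}

\begin{prop}\label{prop:exp}
If $S$ is exponential and the network is stable, then $x\ge x^\circ(\la)$, and every $x_j$ is at least its occupancy estimate.
\end{prop}

If $x^\circ(\la/(1-v))$ exists, then $\la$ has slack $v$ with flow $(1-v)x^\circ(\la/(1-v))$. For exponential parking times, two single node computations therefore bracket the truth at every block:
\[
x_j^\circ(\la)\ \le\ x_j\ \le\ x_j^\circ\Big(\frac{\la}{1-v}\Big)+\frac{CG}{v}\log^4\frac{2G}{v}.
\]

\section{Optimizing parking availability}\label{sec:opt}

Prices act on the network through the demand. Suppose that the planner can induce any demand vector. Let $u^*(X)$ be the supremum of $\bar u$ over stable demands whose \emph{true} rejection rates satisfy $x_j\le X$ for all $j$.

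\begin{theorem}\label{thm:opt}
Assume (A1)--(A3) and that no driver gives up. Let $X\ge2$ and $\Gamma=G(\log X)^4/X$.
\begin{enumerate}[label=(\alph*)]
\item We have $1/(24k\Pi X)\le1-u^*(X)\le C\Gamma^{1/3}$. Under (D) the upper bound improves to $C\Gamma$.
\item Assume (D). There is a constant $C$ with the following property. If $x_j^\circ(\la)\le X$ for all $j$ and $v=C\Gamma^{1/2}<1$, then the demand $(1-v)\la$ meets the cap $X$ in the actual network.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:low}. For the upper bounds take $\la_j=(1-v)k_j$ and $z=0$, with $v$ a large constant times $\Gamma^{1/3}$ or $\Gamma$. We may assume $v<1$. Then $G\le X$ and $\log(2G/v)\le3\log X$. Theorem~\ref{thm:main} gives $x_j\le X$, and summing~\eqref{eq:flow} gives $\bar u=1-v$. For (b), use the flow $(1-v)x^\circ(\la)\le(1-v)X$. The error term in Theorem~\ref{thm:main}(c) is then at most $vX$.
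\end{proof}

Part (b) shows that a plan computed from~\eqref{eq:efp} becomes a guarantee once demand is reduced by a margin that does not involve the number of blocks.

\section{APPLICATION}\label{sec:app}

\subsection{Street Grids}

Suppose that driving around any cycle takes at least $\tau_0$. Then $G\le1+1/\tau_0$, whatever the layout. Often $G$ is much smaller. On a two-way square torus with uniform turning, the return probability after $m$ steps is $O(1/m+1/n)$. With a fixed drive time $\tau\le1/2$ this gives
\[
G=O\big(\log(1/\tau)+1/(n\tau)\big).
\]
Under (D), the single node view is thus correct up to logarithmic factors on uniform grids with $n\ge1/\tau$.

\subsection{One-Way Streets}

On a single one-way street $G=\Pi=1$, for any drive times. Let $\la_j=(1-v)k_j$. The mean number of rejections per driver is then $O(v^{-3}\log^4(2/v))$ on a street of any length, even when every car stays for exactly the time limit. Under (D) it is $O(v^{-1}\log^4(2/v))$.

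\subsection{Sharpness}

By Theorem~\ref{thm:unif}, the power of $v$ in Theorem~\ref{thm:main}(c) is optimal. So is the power of $G$. Take a network without self-loops and replace $P$ by $(1-1/g)I+P/g$, with zero drive time on the new loops. The occupancy process does not change, while $G$ and every $x_j$ are multiplied by $g$.

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:conc}

\subsection{Conclusions}

Under (A1)--(A3), bursts of rejected drivers cannot destabilize a network that has spare capacity. The congestion that they add to the flow $z$ is bounded in terms of the slack and the revisit number, with a constant that does not grow with the network. Under (D), its dependence on the slack is the one predicted in~\cite{DFRZ}, up to logarithms.

\subsection{Future Works}

We do not know the true power of $v$ for fixed parking times. Our bounds place it between $1$ and $3$. A value above $1$ would mean that a strictly binding time limit changes the order of congestion. We have not optimized the logarithm, although~\cite{BK} suggests that some power of it is needed, and our constants are not tuned for numerical use. Parking time laws that differ between blocks, which the model of~\cite{DFRZ} permits, are not covered here.

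\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:int} and a martingale bound}\label{app:int}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
Give each car in advance its duration and the timed route that it would follow if it never parked. These data form a Poisson process $\omega$. By the Mecke formula~\cite[Ch.~4]{LP}, the expected value of a sum over cars is obtained by adding one car to $\omega$ and integrating over its data.

The added car affects nothing until it parks. Hence it parks after exactly $m$ rejections if and only if, in the system $\omega$, its first $m$ visits meet full blocks and the next does not. Ties with events of other cars have measure zero. Let $\Psi(t,S)\ge0$ be predictable. Its value at the added car's parking time is the same with or without that car. Change variables from the entry time to the time of the last visit, and sum over $m$ and over routes. This gives
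\[
\E\sum_{\text{stays }(t,S)\text{ at }j}\Psi(t,S)=\E\int\!\!\int\Psi(t,s)\,\PP(S\in ds)\,p_j(t)\,dt ,
\]
which is the first claim. Requiring the last block to be full gives the second.
\end{proof}

For a deterministic function $\psi(i,s,S)$, let $\Sigma\psi$ be its sum over all stays, where $i$ is the block, $s$ the starting time and $S$ the duration. Its compensator is $\hat\Sigma\psi=\sum_i\int\E_S\psi(i,s,S)\,p_i(s)\,ds$.

\begin{lemma}\label{lem:mart}
Suppose that $|\psi|\le\psi^*$ and that $\psi$ vanishes for large $s$. For $0<\theta\le1/2$ and $\xi\ge0$,
\[
\E\big(|\Sigma\psi-\hat\Sigma\psi|-\theta\,\Sigma|\psi|-\xi\psi^*/\theta\big)^+\le2e^{-\xi}\psi^*/\theta .
\]
\end{lemma}

\begin{proof}
Let $\phi=\pm\theta\psi/\psi^*$. The stochastic exponential $e^{-\hat\Sigma\phi}\prod(1+\phi)$ has mean at most one. Since $|\phi|\le\theta\le1/2$, we have $1+\phi\ge e^{\phi-\phi^2}\ge e^{\phi-\theta|\phi|}$. Apply Markov's inequality and integrate the tail.
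\end{proof}

The stays that begin at one block in a unit interval satisfy $\sum(S\wedge1)\le2k$. Hence
\begin{equation}\label{eq:unit}
\E\int_s^{s+1}p_i\le 2k/\E(S\wedge1)\le C\qquad\text{for all }i,s .
\end{equation}

\subsection{The backward path}\label{app:path}

Fix a block $j$ and a time $t$. Let $(J_m,T_m)_{m\ge1}$ be the following walk, independent of the network. It starts at $(j,0)$. From $i$ it moves to $l$ with probability $\pi_lP_{li}/\pi_i$, and $T$ increases by a copy of $\tau_{li}$. It is killed with the remaining probability, which is nonnegative by (A2). We write $\bE$ for expectation over the walk, with the history of the network fixed, and $\bE_m$ for the same expectation given the walk up to index $m$.

Reversing a closed route preserves its probability and the law of its duration. By (A3) and the Markov property,
\begin{equation}\label{eq:G}
\bE_a\,\#\{m\ge a:\ J_m=i,\ T_m\in I\}\le G(1+|I|)
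\end{equation}
for every block $i$ and interval $I$. In particular $\bE\,\#\{m:T_m\le t\}<\infty$, so the sums below converge.

For a field $h_i(s)$, a vector $h_i$, and a \emph{lag} $b\ge0$, write
\[
h[m,b]=h_{J_m}(t-T_m-b)/\pi_{J_m},\qquad h[m]=h_{J_m}/\pi_{J_m}.
\]
These are zero after killing, and terms with lag $\infty$ are zero. Now~\eqref{eq:cons} and~\eqref{eq:slack} read
\begin{align}
\rho[m,s]&=\bE_m\rho[m+1,s]+\la[m]\ind\{s\le t-T_m\}-p[m,s],\label{eq:cons2}\\
\la[m]&\le(1-v)k[m]+z[m]-\bE_mz[m+1].\label{eq:slack2}
\end{align}

Let $1/\delta$ be a positive integer. A \emph{schedule} is a nondecreasing sequence $b_m\in\{0,\delta,2\delta,\dots\}\cup\{\infty\}$ that is adapted to the walk, equals $\infty$ after killing, and has $\bE\sigma<\infty$, where $\sigma=\#\{m\ge1:b_m<\infty\}$. It may depend on the whole history of the network.

The \emph{full schedule} is defined from $b_0=0$ as follows. Let $b_m$ be the least multiple $b\ge b_{m-1}$ of $\delta$ such that $J_m$ is full at some time in $(t-T_m-b-\delta,\,t-T_m-b]$. Let $b_m=\infty$ if there is none. Then $\rho[m,s]=0$ for almost every $s\in(b_{m-1},b_m)$. Also $b_m\le t-T_m$ whenever $b_m$ is finite.

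\begin{lemma}\label{lem:path}
Assume~\eqref{eq:slack}. Let $\alpha(b,s)$, for $0\le b\le s$, be bounded, integrable in $s$ and nondecreasing in $b$. Suppose that $\bar\alpha(b)=\int_b^\infty\alpha(b,s)\,ds$ is nonnegative and nonincreasing. Then the full schedule satisfies
\begin{multline*}
\frac1{\pi_j}\Big(\int_0^\infty\alpha(0,s)\rho_j(t-s)\,ds-\bar\alpha(0)z_j\Big)\\
\le\bE\sum_{m\le\sigma}\Big((1-v)\bar\alpha(b_m)k[m]-\int_{b_m}^\infty\alpha(b_m,s)p[m,s]\,ds\Big)+\Delta(t),
\end{multline*}
where $\Delta(t)=-\bE\sum_{m\le\sigma}\la[m]\int_{t-T_m}^\infty\alpha(b_m,s)\,ds$.
\end{lemma}

\begin{proof}
Put $U_m=\int_{b_{m-1}}^\infty\alpha(b_{m-1},s)\rho[m,s]\,ds$. We may raise the lower limit to $b_m$, because $\rho$ vanishes in between. Since $\rho\ge0$ and $\alpha$ is nondecreasing in $b$, we get $U_m\le\int_{b_m}^\infty\alpha(b_m,s)\rho[m,s]\,ds$. By~\eqref{eq:cons2},
\[
U_m\le\bE_mU_{m+1}+\int_{b_m}^\infty\alpha(b_m,s)\big(\la[m]\ind\{s\le t-T_m\}-p[m,s]\big)\,ds .
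\]
The variables $U_m$ are bounded and vanish when $T_m>t$, so $\bE|U_m|\to0$. Sum over $m$ and insert~\eqref{eq:slack2}. Since $z\ge0$ and $\bar\alpha(b_m)$ is adapted and nonincreasing,
\[
\bE\sum_m\bar\alpha(b_m)\big(z[m]-\bE_mz[m+1]\big)\le\bar\alpha(0)z[1].\qedhere
\]
\end{proof}

The weight $\alpha$ may take negative values. We use this in Appendix~\ref{app:c}.

\subsection{Noise along a schedule}\label{app:noise}

Let $N_i^+(s)$ be the number of cars that would be at $i$ at time $s$ if every actual stay were extended by $\delta$. Let $\bar F^+(s)=\PP(S+\delta>s)$. With $(g*h)(s)=\int_0^\infty g(r)h(s-r)\,dr$, define
\[
Z_i=N_i-\bar F*p_i,\qquad Z_i^+=N_i^+-\bar F^+*p_i .
\]
Let $D_i(s)$ be the number of departures from $i$ in $(s-\delta,s]$. On the full schedule, for $m\le\sigma$,
\begin{equation}\label{eq:full}
N^+[m,b_m]\ge k[m]\ge1/\Pi,\qquad V[m,b_m]\le D[m,b_m].
\end{equation}

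\begin{lemma}\label{lem:noise}
Fix $j$, $t$, $\delta$, a number $\eps\in(0,1]$ and an integer $\Lambda\ge1$. Put $L=\Lambda/\delta$ and $\mathcal L=\log(3LG/\eps)$. There are random variables $\cE,\cE'\ge0$ such that the following hold simultaneously for all schedules whose finite values are less than $\Lambda$.
\begin{enumerate}[label=(\alph*)]
\item $\bE\sum_mZ^+[m,b_m]\le\eps\bE\sigma+\cE$, where $\E\cE\le CG\mathcal L^4L/\eps$.
\item Under (D),
\begin{align*}
\Big|\bE\sum_mZ[m,b_m]\Big|&\le\tfrac12\bE\sum_mV[m,b_m]+\eps\bE\sigma+\cE',\\
\bE\sum_mD[m,b_m]&\le(C\delta+\eps)\bE\sigma+\cE',
\end{align*}
where $\E\cE'\le CG\mathcal L^4(\Lambda/\eps+L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat separately each range $M\le m<2M$, for $M=1,2,4,\dots$. Put $H=3MLG$ and $B=G\log^2H$. Write $Y\preceq Y'$ if $\E(Y-Y')^+\le CH^{-4}$, and call $(Y-Y')^+$ the \emph{excess}. For $M\le a<2M$ and $\ell\le M$, let
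\[
\av{h}_{a,\ell}(b)=\bE_a\sum_{m=a}^{a+\ell-1}h[m,b].
\]
For finite lags $b<b'$, let $\mathrm{Dep}(b,b')$ be the same average of the number of departures from $J_m$ in $(t-T_m-b',\,t-T_m-b]$, divided by $\pi_{J_m}$. Define $\mathrm{Park}(b,b')$ likewise for the beginnings of stays. In Steps 1 and 2 we fix $a$, $\ell$ and $(J_a,T_a)$. These counts then have the form $\Sigma\psi$ with $\psi$ deterministic.

\smallskip\noindent\emph{Step 1: counts.} We claim that
\begin{equation}\label{eq:park}
\mathrm{Park}(b,b+1)\preceq C(\ell+B),
\end{equation}
and that under (D), for $b<b'\le\Lambda$,
\begin{equation}\label{eq:dep}
\mathrm{Dep}(b,b')\preceq C\ell(b'-b)+CB(1+b'-b).
\end{equation}
Let $I=(t-b',t-b]$, with $b'=b+1$ in the first case, and let $\Sigma\psi$ be the count in question. In the first case let $g$ be the indicator of $I+[0,1]$. In the second let $g(r)=C\int_Ie^{-|r'-r|/C_0}\,dr'$. For $s\le t$ define
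\[
\tilde\psi(i,r)=\bE_a\sum_{m=a}^{a+\ell-1}\frac{\ind\{J_m=i\}}{\pi_i}\,g(r+T_m),\qquad
\psi'(i,s,S)=\frac1{\E(S\wedge1)}\int_s^{s+(S\wedge1)}\tilde\psi(i,r)\,dr,
\]
and let $\psi'=0$ for $s>t$.

By the choice of $g$, we have $\E_S\psi(i,s,S)\le\tilde\psi(i,r)$ for all $r\in[s,s+1]$. Hence $\hat\Sigma\psi\le\hat\Sigma\psi'$. At most $k$ cars are parked at a block at once, so $\Sigma\psi'\le C\ell\int g\le C\ell|I|$ surely. By~\eqref{eq:G}, both $\psi$ and $\psi'$ are at most $CG(1+|I|)$. Apply Lemma~\ref{lem:mart} to $\psi-\psi'$, with $\theta=1/2$ and $\xi=C\log H$. It gives
\[
\Sigma\psi-\Sigma\psi'\preceq\tfrac12(\Sigma\psi+\Sigma\psi')+CB(1+|I|),
\]
which proves both claims.

\smallskip\noindent\emph{Step 2: noise in one rectangle.} Each of $\av{Z}(b)$, $\av{Z^+}(b)$ and $\av Z(b')-\av Z(b)$ has the form $\Sigma\psi-\hat\Sigma\psi$, and $|\psi|\le G(S+2)$ by~\eqref{eq:G}. Let $s_0=C\log H$. By~\eqref{eq:unit} and (A1), the part with $S>s_0$ has expected absolute value at most $C\ell\,\E[S+2;S>s_0]\le CH^{-4}$. Apply Lemma~\ref{lem:mart} to the rest, with $\xi=C\log H$. For any fixed $\theta\in[1/H,1/2]$ we obtain
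\[
|\Sigma\psi-\hat\Sigma\psi|\preceq\theta\,\Sigma|\psi|+CB/\theta .
\]
For a single lag, $\Sigma|\psi|\le\av{N^+}(b)\le k\ell+\mathrm{Park}(b,b+1)$. Taking $\theta=\min(1/2,\sqrt{B/\ell})$ and using~\eqref{eq:park} gives
\begin{equation}\label{eq:one}
|\av Z(b)|,\ |\av{Z^+}(b)|\preceq C(\sqrt{B\ell}+B).
\end{equation}
For the difference, a car counts only if it parks or leaves between the two lags. Moreover $\mathrm{Park}(b,b')=\mathrm{Dep}(b,b')+\av V(b')-\av V(b)$. Therefore
\begin{equation}\label{eq:two}
|\av Z(b')-\av Z(b)|\preceq\theta\big(2\,\mathrm{Dep}(b,b')+\av V(b')-\av V(b)\big)+CB/\theta .
\end{equation}

Below we use~\eqref{eq:dep}--\eqref{eq:two} for all $a\in[M,2M)$ and all grid lags up to $\Lambda$, with a bounded number of deterministic choices of $(\ell,\theta)$ for each $a$. These are at most $CML^2$ inequalities. Let $\cE_M$ be the $\bE$-average of the sum of all their excesses. It does not depend on the schedule, and $\E\cE_M\le CM^{-2}$. At a total cost of $C\cE_M$, we may therefore use them as ordinary inequalities at the lags chosen by any schedule.

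\smallskip\noindent\emph{Step 3: chaining.} For $0\le r\le\log_2M$ let $b_m^r=b_{2^r\lfloor m/2^r\rfloor}$. This sequence decreases in $r$ from $b_m$ to $b_M$. Telescope over $r$ and use that the schedule is adapted. For $h=Z$ or $Z^+$ we get
\begin{equation}\label{eq:chain}
\bE\sum_{m=M}^{2M-1}h[m,b_m]=\bE\Big[\av h_{M,M}(b_M)+\sum_{r<\log_2M}\sum_a\big(\av h_{a,2^r}(b_a)-\av h_{a,2^r}(b_{a-2^r})\big)\Big],
\end{equation}
where $a$ runs over the odd multiples of $2^r$ in $[M,2M)$. The bracket vanishes unless $\sigma\ge M$. For each $r$ the intervals $[b_{a-2^r},b_a)$ are disjoint. At most $\min(L,M2^{-r})$ of them are nonempty, and at most one of those is unbounded. By~\eqref{eq:one}, each level contributes at most $C(\sqrt{BML}+BL)$. With
\[
e_M(Q)=C\log H\,\big(\sqrt{BMQ}+BL\big),
\]
the range therefore contributes at most $e_M(L)\,\bE\ind\{\sigma\ge M\}+C\cE_M$ to the sum in (a).

For the sum of $Z$ in (b), we use~\eqref{eq:one} only for the first term of~\eqref{eq:chain} and for the unbounded intervals. For the others we use~\eqref{eq:two} and~\eqref{eq:dep}, with
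\[
\theta_r=\min\big(\tfrac12,\,2^{-r}\sqrt{BM/\Lambda}\big).
\]
Apart from the terms in $V$, level $r$ contributes at most
\[
C\big(\sqrt{BM}+\theta_r2^r\Lambda+BL+\min(L,M2^{-r})B/\theta_r\big)\le C(\sqrt{BM\Lambda}+BL).
\]
After the conditional expectations are removed, the terms in $V$ add up to
\[
\bE\sum_{m=M}^{2M-1}\ \sum_{r<\log_2M:\ b_m^r<\infty}\theta_r\big(V[m,b_m^r]-V[m,b_m^{r+1}]\big).
\]
Here $V\ge0$ and $\theta_r$ is nonincreasing. Summation by parts bounds the inner sum by $\theta_{r_0}V[m,b_m^{r_0}]$, where $r_0$ is its first index. If $r_0=0$, this is at most $V[m,b_m]/2$. A given $r_0\ge1$ occurs for at most $2^{r_0}$ values of $m$, because $m$ and $\sigma$ must lie in the same dyadic interval of that length. These values contribute at most $k\sum_r\theta_r2^r\le C\sqrt{BM}\log H$. The absolute value of~\eqref{eq:chain} is thus at most
\[
\tfrac12\bE\sum_{m=M}^{2M-1}V[m,b_m]+e_M(\Lambda)\,\bE\ind\{\sigma\ge M\}+C\cE_M .
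\]

For the sum of $D$, let $\ell=\min(M,\lceil B/\delta\rceil)$. Call $a\in[M,2M)$ a \emph{start} if $b_a<\infty$ and either $a\equiv M\pmod\ell$ or $b_a\ne b_{a-1}$. Being a start is adapted, and there are at most $L+1+M\delta/B$ starts. Every $m\le\sigma$ in the range lies in $[a,a+\ell)$ for a start $a$ with the same lag. By~\eqref{eq:dep}, $\av D_{a,\ell}(b)\preceq CB$. Since $D\ge0$, the range contributes at most $C(\delta M+BL)\,\bE\ind\{\sigma\ge M\}+C\cE_M$.

\smallskip\noindent\emph{Step 4: summing the ranges.} We have $\sum_{M\le\sigma}M\le2\sigma$ and $\sum_M\E\cE_M\le C$. It remains to bound $\sum_M(e_M(Q)-\eps M/2)^+$ for $Q=L$ and $Q=\Lambda$. The terms vanish once $M>M_0=CG\mathcal L^4(Q/\eps^2+L/\eps)$. There are at most $C\mathcal L$ other terms, and for them $\log H\le C\mathcal L$. The square roots form a geometric series, so the sum is at most
\[
C\big(\mathcal L^2\sqrt{GM_0Q}+GL\mathcal L^4\big)\le CG\mathcal L^4(Q/\eps+L).\qedhere
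\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:b}

Let $q=v/4$ and $\delta=1/\lceil4/v\rceil$. Let $Y$ have density $\bar F^+/(1+\delta)$. Independently, let $W$ be a sum of $l$ independent copies of $Y$, where $l\ge0$ is chosen with probability $q(1-q)^l$. This is the Pollaczek--Khinchine law. It satisfies
\[
\PP(W>b)=(1-q)\,\PP(W+Y>b)\quad(b\ge0),\qquad \E W^2\le Cv^{-2}.
\]
Take
\[
\alpha(b,s)=\E_W\,\bar F^+\big(s-(W\wedge b)\big).
\]
This is nonnegative, so $\Delta(t)\le0$. It is nondecreasing in $b$, and $\alpha(0,\cdot)=\bar F^+$. Its integral is
\[
\bar\alpha(b)=(1+\delta)\big(\PP(W>b)+\PP(W\le b<W+Y)\big)=\frac{1+\delta}{1-q}\,\PP(W>b).
\]
Hence $\bar\alpha(0)=1+\delta$ and $(1-v)\bar\alpha(b)\le(1-v/2)\PP(W>b)$. On the other hand, $\alpha(b,s)\ge\PP(W>b)\bar F^+(s-b)$ and $p\ge0$. So~\eqref{eq:full} gives
\[
\int_{b_m}^\infty\alpha(b_m,s)p[m,s]\,ds\ge\PP(W>b_m)\big(k[m]-Z^+[m,b_m]\big).
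\]
Lemma~\ref{lem:path} now yields
\[
\frac{(\bar F^+*\rho_j)(t)-(1+\delta)z_j}{\pi_j}\le\E_W\,\bE\sum_{m:\ b_m<W}\Big(Z^+[m,b_m]-\frac v{2\Pi}\Big).
\]
Given $W$, replace every $b_m\ge W$ by $\infty$. Apply Lemma~\ref{lem:noise}(a) to this schedule, with $\Lambda=\lfloor W\rfloor+1$ and $\eps=v/(2\Pi)$. Here $L/\eps\le C(W+1)v^{-2}$. Averaging over $W$ with the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:allt}
\E(\bar F^+*\rho_j)(t)\le(1+\delta)z_j+CGv^{-3}\log^4(2G/v)\qquad\text{for all }t\ge0 .
\end{equation}
We show next that~\eqref{eq:allt} implies stability. The time average of its left side then tends to $(1+\delta)x_j$, which proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

A stable network is empty for a positive fraction of the time, so every $u_j<1$. By~\eqref{eq:flow}, the demand has slack with flow $x$.

Conversely, suppose that the demand is nonzero and has slack. By~\eqref{eq:allt}, the expected number of rejections in a unit time interval is bounded uniformly over intervals. Together with~\eqref{eq:unit} and the finite means of $S$ and $\tau_{ij}$, this gives an integer $K$ with the following property. At any time $t$, with probability at least $1/2$, there are at most $K$ cars, and each finishes its current stay or drive within time $K$.

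Choose $\tau^*$ so that every drive time that is not identically zero has positive probability of lying in $(0,\tau^*]$. Put $K'=K+K(\tau^*+1)$. Consider the event that, during $[t,t+K']$, no new car arrives, all new stays last at most $1$, and all new drives last at most $\tau^*$. By (A3), a route from any block has positive probability of using only such drives until it ends or outlasts $K'$. So from any state as above, the event has probability bounded below uniformly in $t$.

On this event, after time $t+K$, a nonempty network loses a car in every period of length $\tau^*+1$. Indeed, either some car is parked, or the next car to reach a block parks. Hence the network is empty at time $t+K'$. The probability of being empty is thus bounded below at all large times, which forces a finite mean cycle length. By the renewal reward theorem, the mean number of rejections in a cycle is also finite.

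Finally, let $P$ be irreducible and stochastic. Summing~\eqref{eq:slack} gives $\sum\la_j<\sum k_j$. Conversely, let $1-v=\sum\la_j/\sum k_j<1$. Then~\eqref{eq:slack} can be solved with equality, and adding a multiple of the stationary distribution makes $z$ nonnegative.\qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}\label{app:c}

\emph{The weight.} Let $\nu=\sum_{l\ge1}f^{*l}$ be the renewal density. Under (D), the renewal theorem with exponential rate~\cite[Theorem VII.2.10]{Asm} gives $|\nu(s)-1|\le Ce^{-2cs}$ for some $c>0$. Decrease $c$ so that $\E e^{cS}<\infty$. Write $e_c(s)=e^{-cs}$, and regard all kernels as functions on $[0,\infty)$. From $1=\bar F+\nu*\bar F$ and $e_c=1-c\,e_c*1$ we get
\[
e_c=\bar F+\eta*\bar F,\qquad \eta=(\nu-1)-c\,e_c*(\nu-1)+(1-c)e_c .
\]
Choose $C_1$ with $|\eta|\le C_1e_c$. Put $\beta=C_1e_c-\eta\ge0$ and $A=1+C_1/c$, and define
\[
\kappa=A\bar F-\beta*\bar F=e_c+C_1\big(\bar F/c-e_c*\bar F\big).
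\]
Then $\int\kappa=A-\int\beta=1/c$. Integration by parts gives
\[
e^{cs}\kappa(s)=1+\frac{C_1}{c}\Big(1-\int_0^se^{cr}f(r)\,dr\Big),
\]
which is bounded and nonincreasing. Therefore $\alpha(b,s)=e^{-cb}\kappa(s-b)$ is nondecreasing in $b$. It also satisfies $|\alpha(b,s)|\le Ce^{-cs}$ and $\bar\alpha(b)=e^{-cb}/c$.

\smallskip\noindent\emph{The main estimate.} Substitute $\bar F*p_i=k_i-V_i-Z_i$ in Lemma~\ref{lem:path}. This gives
\begin{multline}\label{eq:fine}
\frac{(\kappa*\rho_j)(t)-z_j/c}{\pi_j}\le\Delta(t)-\frac v{c\Pi}\,\Omega\\
+\bE\sum_{m\le\sigma}e^{-cb_m}\Big(A\,(V+Z)[m,b_m]-\int_0^\infty\beta(r)\,(V+Z)[m,b_m+r]\,dr\Big),
\end{multline}
where $\Omega=\bE\sum_{m\le\sigma}e^{-cb_m}$.

Write $e^{-cb}=\PP(W>b)$ with $W$ exponential, and cut the schedule at $W$ as in Appendix~\ref{app:b}. Take $\delta=\eps$ and $\Lambda=\lfloor W\rfloor+1$. For the cut schedule, Lemma~\ref{lem:noise}(b) and~\eqref{eq:full} give
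\[
\bE\sum_m(V+Z)[m,b_m]\le C\eps\,\bE\sigma+C\cE'.
\]
Now apply the lemma at time $t-r$ to the same schedule, and call its error term $\cE'_r$. Since $V\ge0$,
\[
-\bE\sum_m(V+Z)[m,b_m+r]\le\eps\,\bE\sigma+\cE'_r .
\]
Integrate over $r$ and $W$. The second line of~\eqref{eq:fine} is then at most $C\eps\Omega$ plus a random variable of mean at most $CG\eps^{-1}\log^4(2G/\eps)$.

\smallskip\noindent\emph{The empty start.} In this paragraph $C_*$ may depend on the network, but not on $t$. We have
\[
\Delta(t)\le C_*\,\bE\sum_m\ind\{b_m\le t-T_m\}\,e^{-c(t-T_m)} .
\]
Fix $m_0$. The terms with $m<m_0$ tend to zero as $t\to\infty$, uniformly in the history of the network. A term with $m\ge m_0$ is at most $e^{-cb_{m_0}/2}\,\ind\{T_m\le t\}\,e^{-c(t-T_m)/2}$. By~\eqref{eq:G}, these terms contribute at most
\[
C_*\bE e^{-cb_{m_0}/2}\le\eps m_0\,\bE e^{-cb_{m_0}}+\frac{C_*^2}{\eps m_0}\le\eps\Omega+\frac{C_*^2}{\eps m_0}.
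\]
Since $m_0$ is arbitrary, $\Delta(t)\le\eps\Omega+o(1)$, with a deterministic $o(1)$.

\smallskip\noindent\emph{Conclusion.} Let $\eps=1/\lceil C/v\rceil$ with $C$ large. The total coefficient of $\Omega$ in~\eqref{eq:fine} is then negative. Thus
\[
\limsup_{t\to\infty}\E(\kappa*\rho_j)(t)\le z_j/c+CGv^{-1}\log^4(2G/v).
\]
By~\eqref{eq:allt} and part (a), the function $\E(\bar F*\rho_j)$ is bounded and has time average $x_j$. So $\E(\kappa*\rho_j)$ has time average $(A-\int\beta)x_j=x_j/c$, which proves (c).\qed

\subsection{Proofs of the lower bounds}\label{app:low}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Let $m_0=\lceil4X\rceil\le5X$. By the proof of Lemma~\ref{lem:int}, cars park at $j$ after exactly $m$ rejections at a rate of at most $(\la P^m)_j\,\PP(V_j>0)\le(\la P^m)_j\,k_j(1-u_j)$. By~\eqref{eq:flow} we have $\la\le k\pi+x-xP$. With (A2) this gives
\[
\sum_{m<m_0}(\la P^m)_j\le m_0k\Pi+X\le6k\Pi X .
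\]
Cars that park after $m_0$ or more rejections have total rate at most $nX/m_0\le\frac14\sum_jk_j$. The total parking rate is $\sum_jk_ju_j$. Therefore $\bar u\le6k\Pi X(1-\bar u)+1/4$. This proves the claim if $\bar u\ge1/2$, and otherwise the claim is trivial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Give each space a Poisson clock of rate one that vacates it. Give each car its route in advance, and let it take the lowest numbered free space of the block where it parks. By induction over events, adding cars or deleting clock rings can only enlarge the set of occupied spaces and the set of searching cars. Thus $N_j(t)$ and $y_j(t)$ both increase with the cars and decrease with the rings. The Harris--FKG inequality for Poisson processes~\cite[Ch.~20]{LP} says that two such functions are positively correlated. Hence
\[
\E\big[y_j(t)\ind\{N_j(t)<m\}\big]\le\E y_j(t)\;\PP(N_j(t)<m).
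\]

Pass to the steady state, and put $y=\la_j+(xP)_j$. Upward and downward crossings of each level balance, so
\[
\sum_{l\le m}l\,\PP(N_j=l)\le y\,\PP(N_j<m),\qquad 1\le m\le k_j .
\]
Let $a_m=\E[N_j\mid N_j\le m]$ and $h_m=\PP(N_j=m\mid N_j\le m)$. Then
\[
a_m\le y(1-h_m),\qquad a_m=mh_m+(1-h_m)a_{m-1}.
\]
The corresponding quantities $a_m^\circ,h_m^\circ$ for the Erlang queue with input $y$ satisfy both relations with equality. It follows by induction that $a_m\le a_m^\circ$: use the first relation if $h_m\ge h_m^\circ$, and the second otherwise.

At $m=k_j$ this says that $k_ju_j\le y-\Phi_j(y)$, so $x_j\ge\Phi_j(y)$ by~\eqref{eq:flow}. It also says that $y$ is at least the input rate inferred from $u_j$, which proves the claim about the occupancy estimate. Finally, the iterates of~\eqref{eq:efp} started from zero increase and stay below $x$. Their limit is $x^\circ(\la)$.
\end{proof}

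\end{document}
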